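# When Can Sampling Replace Search in Label-Free Monitoring? A Dichotomy Governed by Hidden Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement monitors detect model failure without labels by searching for a plausible model that contradicts the deployed one. The D3M monitor replaces this search with draws from a posterior fixed before deployment. We characterize the model classes for which some posterior can justify this step. Input sets are finite, bounds may not depend on their size, and the posterior may depend arbitrarily on the training distribution.

If no good expander can hide in a sparse part of the class's disagreement pattern, then $\mathrm{poly}(1/\gamma)$ draws come within $\gamma$ of the search on any given deployment distribution. Each draw is $\gamma$-close to a plausible model on the training distribution. Otherwise, no bounded ensemble, bounded kernel test or bounded number of clipped, finite-precision gradient steps reliably detects even total failure. Every fixed architecture built from arithmetic, comparisons and exponentials lies on the first side, while a class of VC dimension two lies on the second. Our posterior is not efficient, and the exponent grows with model size.

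Sampling and fine-tuning separate when the monitor must also ignore every benign shift. For linear heads on $d$ Gaussian features, with a constant gap between benign and harmful shifts, non-adaptive statistical queries cost $e^{\Theta(\sqrt d)}$, while adaptive ones cost $\mathrm{poly}(d)$.

## 1 Introduction

A deployed classifier can deteriorate long before any labels reveal it. Disagreement monitors anticipate this by asking whether some model that fits the training data contradicts the deployed model on many incoming inputs.

There are three ways to look for such a model. One can *search* the set $\mathcal H_p$ of plausible models. One can *fine-tune* a copy of the model to disagree [2, 3]. Or one can *sample* competitors from a posterior, as the D3M monitor of Nguyen et al. [1] does. Sampling is attractive because it needs neither training data nor optimization at deployment.

However, the guarantees in [1] are stated for search. The same paper reports that its draws fall outside $\mathcal H_p$, and asks how far the resulting verdicts can be trusted. We ask when *any* posterior can do the work of the search. Our contributions are as follows.

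**A dichotomy.** Hidden expanders are the only obstruction (Theorem 1). The criterion involves a single scale and only shifts that cause total failure. Yet it decides whether sampling matches search at every accuracy, for every shift. The number of draws needed is either polynomial in $1/\gamma$ or unbounded.

**Sampling detects on the same classes as fine-tuning.** Suppose that a bounded, finite-precision procedure can detect total failure. Then sampling can detect any fixed amount of deterioration. For small training error, a Gaussian last layer on suitable features is enough.

**Fine-tuning is exponentially better at tolerance.** For Gaussian linear heads, we find the exact order of the exponent that a non-adaptive monitor pays to ignore all benign shifts (Theorem 6).

**Table 1.** Monitors compared by their access to deployment data. The last column refers to the query model of Theorem 6.

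| Access | Bounded detection | Tolerating all benign shifts |
|---|---|---|
| Adaptive averages (fine-tuning) | iff expander-free | $\mathrm{poly}(d)$ |
| Fixed averages (kernels) | iff expander-free | $e^{\Theta(\sqrt d)}$ |
| Sampled predictors | iff expander-free | $e^{\Omega(\sqrt d)}$ |

## 2 Background and Algorithm

### 2.1 Problem setup

A *problem* consists of a finite input set $\mathcal X$, a class $\mathcal H$ of classifiers with two or more labels, and a base model $f\in\mathcal H$. A *family* is any collection of problems, such as one architecture restricted to every finite set of inputs. Constants may depend on the family, but not on the problem.

For a classifier $h$, let $A_h=\{x:h(x)\ne f(x)\}$. Let $P$ and $Q$ be the training and deployment input distributions. We allow any nonempty $\mathcal H_p\subseteq\mathcal H$, so it may be defined using noisy labels. Following [1], the degree of deterioration is

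$$\xi(Q)=\max_{h\in\mathcal H_p}\,[Q(A_h)-P(A_h)].$$

If some $h\in\mathcal H_p$ labels the data, the error of $f$ rises by at most $\xi(Q)$.

> *Can predictors drawn without any knowledge of $Q$ expose whatever a search over $\mathcal H_p$ would find?*

We compare sampling with a broad class of procedures. A **$(q,\eta)$-monitor** knows $P$, may be randomized, and asks $q$ statistical queries [4]. A query is a map $\phi$ from inputs to the unit ball of a Euclidean space of any dimension. The answer is any vector within distance $\eta\le1$ of $Q\phi=\mathbb E_Q\phi$, and the monitor must succeed for all such answers. Queries may depend on earlier answers. A bounded kernel mean embedding is one query. So is an average of clipped gradients in a network of any size.

**Definition (Hidden expander).** Take a finite set $U$ indexing hypotheses $h_u\in\mathcal H$, a distribution $\nu$ on $U\times\mathcal X$ with first marginal $\pi$, and a distribution $P$ on $\mathcal X$. They form a *hidden $(\epsilon,\lambda)$-expander* if:

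1. every edge is a disagreement: $\nu(u,x)>0$ implies $x\in A_{h_u}$;
2. disagreements are sparse: $P(A_{h_u})\le\epsilon$ for every $u$;
3. the edges mix: $|\nu(S\times T)-\pi(S)P(T)|\le\lambda$ for all $S\subseteq U$ and $T\subseteq\mathcal X$.

A family is **expander-free** if, for some $\epsilon,\lambda\in(0,1]$, none of its problems has a hidden $(\epsilon,\lambda)$-expander.

Write $Q_u=\nu(\cdot\mid u)$. If $h_u$ is the truth, then $f$ has error at most $\epsilon$ on $P$ and error $1$ on $Q_u$.

### 2.2 Overview of the cascade

In an expander-free family, every distribution $P$ has a random *weak test* $T\sim\mathcal T_P$. This is a set whose mass changes by at least $\lambda$, on average, under any total failure (Lemma 7). Our sampler compounds such tests while guessing the direction of each change.

**Algorithm 1: Cascade$(P,\gamma)$**

1. Set $w_0\equiv1$ and $r=\lceil8\lambda^{-2}\ln(2/\gamma^2)\rceil$.
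2. For $t=0,\dots,r-1$, let $P_t=w_tP$. Draw $T\sim\mathcal T_{P_t}$ and a uniform sign $\sigma$, and set
$$w_{t+1}=w_t\left(1+\tfrac{\lambda}{4}\sigma\,(\mathbf 1_T-P_t(T))\right).$$
3. Return $G=\{x:w_r(x)\ge1/\gamma\}$.

The monitor has three stages, as in [1].

**1. (Train)** Obtain $f$ and $\mathcal H_p$.

**2. (Calibrate)** To draw a predictor $g$, choose $h_0$ from a fine net of $\mathcal H_p$ and run the cascade outside $A_{h_0}$. Let $g$ contradict $f$ on $G$ and follow $h_0$ elsewhere. Store $K$ such draws and their rates $P(A_g)$.

**3. (Deploy)** Flag if some draw's disagreement rate on the batch exceeds its stored rate by more than $2\gamma$.

### 2.3 Algorithmic insights

**Oversampling is part of the design.** A draw need not belong to $\mathcal H$. It has to cover the disagreements of a plausible model while staying close to one under $P$.

**Guessing replaces feedback.** Boosting would inspect $Q$ to choose each sign. Only $O(\log(1/\gamma))$ signs are needed, so blind guesses are all correct with polynomial probability.

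**Every stage has a fixed reference distribution.** The measure $P_t$ depends on the guesses, but not on the unknown hypothesis. The single-scale criterion can therefore be reused in every round.

## 3 Provable Guarantees

### 3.1 Deteriorating shift

A *Gaussian last layer* consists of features $\Phi$, a threshold $t$ and a centered Gaussian vector $w$. A draw gives logit $t$ to the class $f(x)$ and logit $\langle w,\Phi(x)\rangle$ to one rival class. It thus contradicts $f$ exactly when $\langle w,\Phi(x)\rangle>t$.

**Theorem 1 (Dichotomy).** *For every family, the following are equivalent.*

**(a)** *The family is expander-free.*

**(b) Sampling matches search.** *There is a constant $c$ such that, for every problem, $P$, $\mathcal H_p$ and $\gamma\in(0,1/2]$, some distribution $\mu$ over classifiers has two properties. Every draw $g$ satisfies $P(g\ne h_0)\le\gamma$ for some $h_0\in\mathcal H_p$. For every $Q$ and $h\in\mathcal H_p$, with probability at least $\gamma^c$,*

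$$Q(A_g)\ge Q(A_h)-\gamma\qquad\text{and}\qquad P(A_g)\le P(A_h)+\gamma.\tag{1}$$

**(c) A Gaussian last layer suffices.** *For every $\gamma\in(0,1/2]$ there are $\epsilon>0$ and $K$ such that, for every problem and $P$, some Gaussian last layer has two properties. With probability at least $1-\gamma$, all of $K$ independent draws satisfy $P(A_g)\le\gamma$. For every $Q$, with probability at least $1-\gamma$, some draw satisfies*

$$Q(A_g)\ge\max\{Q(A_h):h\in\mathcal H,\ P(A_h)\le\epsilon\}-\gamma.$$

**(d) Total failure is detectable.** *There are $\epsilon,\eta>0$ and $q$ such that, for every problem and $P$, some $(q,\eta)$-monitor has two properties. It flags $P$ with probability at most $1/3$. It flags $Q$ with probability at least $2/3$ whenever some $h\in\mathcal H$ has $P(A_h)\le\epsilon$ and $Q(A_h)=1$.*

**Corollary 2.** *In an expander-free family, run the monitor of Section 2.2 with $K=\lceil\gamma^{-c}\ln(1/\alpha)\rceil$ draws on $m\ge\ln(K/\alpha)/(2\gamma^2)$ i.i.d. deployment inputs. Its true positive rate is at least $1-2\alpha$ when $\xi(Q)>5\gamma$. Its false positive rate is at most $\alpha$ when $\mathrm{TV}(P,Q)\le\gamma$.*

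**Practical insights.** Each draw is compared with its own baseline. The guarantee therefore covers "Regime 2" of [1], where comparing two maxima misses a deteriorating shift. The Calibrate stage also does not need exact knowledge of $P$.

**Proposition 3 (Finite training data).** *Fix an expander-free family. Let $\gamma,\alpha\in(0,1/2]$ and $L=\ln(3|\mathcal X|)$. Given $\mathcal H_p$ and $O(\gamma^{-4}L\ln\frac{L}{\gamma\alpha})$ unlabeled samples from $P$, one can produce $O(\gamma^{-c}\ln\frac{L}{\gamma\alpha})$ predictors with the following guarantee. For each $Q$ and $h\in\mathcal H_p$, with probability at least $1-2\alpha$, all of them are $7\gamma$-close to $\mathcal H_p$ under $P$, and one satisfies (1) with $7\gamma$ in place of $\gamma$.*

On the other side of the dichotomy, the failure is quantitative.

**Proposition 4 (Blindness).** *Consider a hidden $(\epsilon,\lambda)$-expander and draw $u\sim\pi$. The probability of flagging $Q_u$ exceeds that of flagging $P$ by at most:*

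1. *$8q\lambda/\eta$, for any $(q,\eta)$-monitor and suitable valid answers;*
2. *$4m2^{K/2}\lambda$, for any monitor that draws $K$ possibly randomized predictors in advance and sees only which of them contradict $f$ on each of $m$ i.i.d. inputs.*

The second case includes D3M with any features and any temperature.

### 3.2 Which classes are expander-free?

**Proposition 5.**

1. *The finite restrictions of any fixed architecture built from arithmetic operations, comparisons and exponentials form an expander-free family.*
2. *So do binary linear heads in arbitrary dimensions, if weights and features have norm at most $1$ and all inputs have margin at least a fixed $\kappa>0$ under every head.*
3. *Indicators of non-vertical lines in $\mathbb F_p^2$, together with $f\equiv0$, have VC dimension at most two. As the prime $p$ varies, this family is not expander-free.*
4. *For linear heads on $\mathbb R^{2k+1}$, the exponent in Theorem 1(b) must satisfy $c\ge k/2$.*

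In the third example, search needs only a bounded batch, by uniform convergence. Search is therefore strictly more powerful than both alternatives.

**Draws must be shared across inputs.** D3M, as described in [1], samples logits independently for each input. A draw then contradicts $f$ at $x$ independently, with some probability $p(x)$. Let $P$ be uniform on many points, each of which forms a disagreement set by itself. This occurs for linear heads on $\mathbb R^3$ (Appendix A.5). Let $Q$ be the point mass at a minimizer of $p$. This shift is a total failure, yet the maximum disagreement rate under $Q$ is stochastically no larger than under $P$. In Theorem 1(c), one weight vector is used for the whole batch.

### 3.3 Non-deteriorating shift

Corollary 2 tolerates shifts close to $P$. We now ask a monitor to tolerate *every* shift on which plausible models agree with $f$.

Let $P=N(0,I_{d+1})$, write $x=(x_0,x')$, and let $f=\operatorname{sign}(x_0)$. Fix $\epsilon\in(0,1/2)$. The homogeneous linear heads with training disagreement at most $\epsilon$ are

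$$\operatorname{sign}\big(x_0+\tan(\pi\epsilon)\langle v,x'\rangle\big),\qquad\|v\|\le1.$$

Assume $x_0\ne0$, resolve ties in favor of $f$, and put $z=-\tan(\pi\epsilon)x'/x_0$. The head $v$ contradicts $f$ exactly when $\langle v,z\rangle>1$. Define

$$D_s(Q)=\sup_{\|v\|\le s}Q(\langle v,z\rangle>1).$$

Call $Q$ *harmful* if $D_1(Q)\ge0.9$, and *benign* if $D_\tau(Q)\le0.01$. The parameter $\tau$ is the permitted oversampling.

**Theorem 6 (The price of tolerance).** *Let $\tau\ge20$. Consider $(q,\eta)$-monitors that classify every harmful and every benign $Q$ correctly with probability at least $2/3$. There are absolute constants $c,C>0$ such that:*

1. *if the queries are chosen before any answer is seen, then $q/\eta^2\ge c\,e^{c\sqrt d/\tau}$;*
2. *two such queries suffice with $\eta=e^{-C(1+\sqrt d/\tau)}$;*
3. *a polynomial-time adaptive monitor succeeds with $q=O(d^2)$ and $\eta=\Omega(1/d)$.*

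**Practical insights.** The lower bound applies to any rule for combining the disagreement rates of predictors drawn in advance, when the rates are read to precision $\eta$. The adaptive monitor runs gradient ascent on the covariance of a Gaussian head. It also needs no training data.

## 4 Related Work

**Disagreement monitoring.** Detectron [2] and CALD [3] optimize on the deployment batch, while D3M [1] samples. Testable learning with distribution shift [5] formalizes monitors that must accept the training distribution. Efficient tests are known for structured classes and training distributions [6]. Klivans et al. [7] convert distribution-free tests of this kind into predictors that abstain on single inputs. Our sampler must be built without any deployment data. We know of no earlier characterization of when this is possible.

**Statistical queries and boosting.** Lemma 7 and the first part of Proposition 4 are standard statistical-query arguments, in the form developed by Feldman [8]. The cascade borrows the potential-function analysis of AdaBoost [9]. Proposition 3 uses the multiplicative-weights simulation of Hardt and Rothblum [10]. The new step is from one weak test for total failure to a polynomial sampler for all shifts.

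**Containers.** Small families of sets covering all halfspaces were constructed in [11]. For the architectures in Proposition 5(1), property (b) can also be obtained from the cutting lemma of [12]. Theorem 1 identifies the condition that is both necessary and sufficient when covering may be random and approximate.

**Adaptivity.** Dagan and Feldman [13] used moment matching to prove exponential lower bounds for non-interactive learning with a margin. Theorem 6 follows that strategy and obtains a tight exponent for monitoring. Its use of spherical averages is in the spirit of [14]. Its adaptive algorithm is a familiar relaxation from robust mean estimation [15].

## 5 Conclusion and Limitations

For detection, sampling can replace search on exactly the families where finite-precision fine-tuning can, namely the expander-free ones. For tolerating all benign shifts, adaptivity can be exponentially valuable.

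Theorem 1 asserts that a suitable posterior exists. It does not show that variational training finds one, and our construction is not efficient. The exponent must grow with model size, and our Gaussian version uses $e^{\mathrm{poly}(1/\gamma)}$ draws. We do not know whether the dependence on $\ln|\mathcal X|$ in Proposition 3 can always be removed. Finally, the query lower bounds do not cover algorithms with unrestricted access to individual inputs.

## Appendix A: Proofs

### A.1 Expander-free families admit samplers

In this subsection, the problem has no hidden $(\epsilon,\lambda)$-expander. We repeatedly use the fact that condition 3 holds whenever

$$\mathbb E_{u\sim\pi}|Q_u(T)-P(T)|\le\lambda\quad\text{for every }T.\tag{2}$$

**Lemma 7 (Weak tests).** *For every $P$ there is a distribution $\mathcal T_P$ over sets such that*

$$\mathbb E_{T\sim\mathcal T_P}|Q(T)-P(T)|\ge\lambda$$

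*whenever some $h\in\mathcal H$ has $P(A_h)\le\epsilon$ and $Q(A_h)=1$.*

*Proof.* Consider the vectors $(|Q(T)-P(T)|)_{T\subseteq\mathcal X}$ over all such $Q$. By (2), their convex hull misses $\{y:y_T\le\lambda\text{ for all }T\}$. A separating hyperplane has a nonnegative normal. Normalizing it to sum to one gives $\mathcal T_P$. ∎

**Lemma 8 (Cascade).** *Algorithm 1 always returns a set with $P(G)\le\gamma$. If $P(A_h)\le\epsilon(1+\lambda/4)^{-r}$ and $Q(A_h)=1$, then $Q(G)\ge1-\gamma$ with probability at least $2^{-r-1}$.*

*Proof.* Each update keeps $w_t$ positive and preserves $\mathbb E_Pw_t=1$. Markov's inequality gives $P(G)\le\gamma$.

Define $\Psi_t=\mathbb E_Q[1/w_t]$ and the probability distribution $Q_t=Q/(w_t\Psi_t)$. It is supported on $A_h$. Since $w_t\le(1+\lambda/4)^t$, we have $P_t(A_h)\le\epsilon$. Thus Lemma 7 applies to $P_t$ and $Q_t$ in every round.

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence

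$$\frac{\Psi_{t+1}}{\Psi_t}\le1-\frac\lambda4\,\sigma\big(Q_t(T)-P_t(T)\big)+\frac{\lambda^2}{8}.$$

Call a guess correct if $\sigma$ is the sign of $Q_t(T)-P_t(T)$, taking the sign of zero to be positive. Given the past and $T$, this has probability exactly $1/2$. So all guesses are correct with probability $2^{-r}$. Conditioned on that event, each test still has law $\mathcal T_{P_t}$ given the past.

Under this conditional law, Lemma 7 gives

$$\mathbb E\Psi_r\le(1-\lambda^2/8)^r\le\gamma^2/2.$$

Thus $\Psi_r\le\gamma^2$ with conditional probability at least $1/2$. In that case

$$Q(G^c)=Q(1/w_r>\gamma)\le\Psi_r/\gamma\le\gamma.\qquad∎$$

**Lemma 9.** *The sets $A_h$ have VC dimension less than $(1+1/(4\lambda^2))/\epsilon$.*

*Proof.* Suppose they shatter $N$ points, with $k=\lfloor\epsilon N\rfloor\ge1/(4\lambda^2)$. Let $P$ be uniform on those points. Let $u$ be a uniform $k$-subset, let $Q_u$ be uniform on $u$, and choose $h_u$ with trace $u$. For every $T$, the variable $Q_u(T)$ has mean $P(T)$ and variance at most $1/(4k)$. So (2) holds, a contradiction. ∎

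**Proof of Theorem 1, (a) ⇒ (b).** Let $r$ be the number of rounds for accuracy $\gamma/2$, and put

$$\delta=\tfrac\gamma2\,\epsilon(1+\lambda/4)^{-r}.$$

Take a maximal $\delta$-separated subset $\mathcal N\subseteq\mathcal H_p$ for the distance $P(A_h\triangle A_{h'})$. It is a $\delta$-net. Haussler's bound [16] gives $|\mathcal N|\le e(V+1)(2e/\delta)^V$, where $V$ is the VC dimension in Lemma 9.

Draw $h_0$ uniformly from $\mathcal N$, and write $A_0=A_{h_0}$.

- If $P(A_0^c)\le\gamma/2$, set $G=A_0^c$.
- Otherwise run the cascade on $P^0=P(\cdot\mid A_0^c)$ with accuracy $\gamma/2$, and remove $A_0$ from its output to obtain $G$.

In both cases $P(G)\le\gamma/2$. Let $g$ contradict $f$ on $G$ and equal $h_0$ elsewhere. Then $P(g\ne h_0)\le\gamma$ and $A_g=A_0\cup G$.

Fix $h$ and $Q$. With probability at least $1/|\mathcal N|$ we have $P(A_h\triangle A_0)\le\delta$. This gives

$$P(A_g)\le P(A_h)+\delta+\gamma/2\le P(A_h)+\gamma.$$

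The other inequality in (1) is immediate in the first case, and also when $Q(A_h\setminus A_0)=0$. Otherwise,

$$P^0(A_h)\le2\delta/\gamma=\epsilon(1+\lambda/4)^{-r}.$$

Lemma 8, applied to $Q(\cdot\mid A_h\setminus A_0)$, gives $Q(A_h\setminus A_g)\le\gamma/2$ with probability at least $2^{-r-1}$.

The total success probability is at least $2^{-r-1}/|\mathcal N|$. Since $r=O(\ln(1/\gamma))$ and $V$ is bounded, this is at least $\gamma^c$, with $c$ depending only on $\epsilon$ and $\lambda$. ∎

### A.2 From a sampler to a Gaussian last layer

**Proof of (b) ⇒ (c).** Let $\delta\le\gamma/8$ be a small absolute multiple of $\gamma$, fixed below. Apply (b) with accuracy $\delta$ to $\mathcal H_p=\{h:P(A_h)\le\delta\}$. Every draw has $P(A_g)\le2\delta$. Only the sets $A_g$ matter, so we may assume that $\mu$ has finite support. Define

$$\Phi(x)=\big(\sqrt{\mu(g)}\,\mathbf 1_{A_g}(x)\big)_g,\qquad\Sigma=\mathbb E_P\Phi\Phi^\top.$$

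Then $\|\Phi\|\le1$ and $\operatorname{tr}\Sigma\le2\delta$. Set

$$B=\delta^{-c},\qquad\rho=\delta/B,\qquad t=2/\sqrt\gamma,\qquad S=(I+\Sigma/\rho)^{-1}.$$

Draw $w\sim N(0,S)$, and call the resulting classifier $g_w$. We prove (c) with $\epsilon=\delta$.

*Disagreement under $Q$.* Fix a maximizing $h\in\mathcal H_p$. We may assume $Q(A_h)>0$, and put $Q'=Q(\cdot\mid A_h)$. By (b), the set $\mathcal G=\{g:Q'(A_g)\ge1-\delta\}$ has $\mu(\mathcal G)\ge1/B$. Let

$$u_g=\frac{\sqrt{\mu(g)}\,\mathbf 1_{\mathcal G}(g)}{\mu(\mathcal G)},\qquad\varphi(x)=\langle u,\Phi(x)\rangle\in[0,1].$$

Then $\|u\|^2\le B$, $P\varphi^2\le2\delta$ and $Q'(\varphi<1/2)\le2\delta$. Consequently,

$$a^2:=u^\top S^{-1}u\le B+2\delta/\rho=3B.$$

Write $w=(Z/a)u+w'$, where $Z=u^\top S^{-1}w/a$ is standard normal. The vector $w'$ is independent of $Z$, centered, and has covariance at most $I$.

Suppose $Z\ge4t\sqrt{3B}$. At any input with $\varphi\ge1/2$, the draw contradicts $f$ unless $\langle w',\Phi\rangle\le-t$. That event has probability at most $1/t^2$. Thus

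$$\mathbb E[Q'(A_{g_w}^c)\mid Z]\le2\delta+1/t^2\le\gamma/2.$$

By Markov's inequality and the Gaussian tail lower bound, one draw has $Q'(A_{g_w})\ge1-\gamma$ with probability at least $e^{-C_0t^2B}$, for an absolute $C_0$. Take $K=\lceil e^{C_0t^2B}\ln(1/\gamma)\rceil$. Some draw then succeeds with probability at least $1-\gamma$. Moreover, $\ln(K/\gamma)\le C_1t^2B$ for an absolute $C_1$.

*Disagreement under $P$.* The covariance of $\Sigma^{1/2}w$ has trace at most $2\delta$ and operator norm at most $\rho$. By Gaussian concentration, with probability at least $1-\gamma$, all $K$ draws satisfy

$$\|\Sigma^{1/2}w\|\le\sqrt{2\delta}+\sqrt{2\rho\ln(K/\gamma)}.$$

Then

$$P(A_{g_w})\le w^\top\Sigma w/t^2\le(4+4C_1)\delta.$$

Choosing $\delta=\gamma/(8+4C_1)$ completes the proof. ∎

**Proof of (c) ⇒ (d).** Take $\gamma=1/4$. Query the $K$ disagreement rates with $\eta=0.1$, and flag if an answer exceeds $1/2$. ∎

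### A.3 Hidden expanders defeat monitors

We use Grothendieck's inequality in its cut-norm form [17]. If every rectangle sum of a real matrix $M$ has absolute value at most $\lambda$, then

$$\Big|\sum_{u,x}M(u,x)\langle a_u,\phi(x)\rangle\Big|\le8\lambda\tag{3}$$

for all vectors of norm at most one. Take $M=\nu-\pi\times P$ and let $a_u$ point along $Q_u\phi-P\phi$. This gives

$$\mathbb E_u\|Q_u\phi-P\phi\|\le8\lambda.\tag{4}$$

**Proof of Proposition 4.** For part 1, fix the monitor's randomness and answer every query with $P\phi$. The resulting queries do not depend on $u$. By (4) and Markov's inequality, all the answers are also valid for $Q_u$, except with probability $8q\lambda/\eta$.

For part 2, fix the randomness drawn in advance. Let $\phi(x)$ be the law of the $K$ disagreement bits at $x$. It is a probability vector of length $2^K$, so it has norm at most one. By (4) and Cauchy–Schwarz, the expected total variation distance for one input is at most $4\cdot2^{K/2}\lambda$. For $m$ inputs it is at most $m$ times as large. ∎

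**Proof of (d) ⇒ (a).** By Proposition 4(1), there is no hidden $(\epsilon,\lambda)$-expander with $\lambda<\eta/(24q)$. This completes Theorem 1. ∎

### A.4 Finite samples

**Proof of Corollary 2.** Suppose $\xi(Q)>5\gamma$. With probability at least $1-\alpha$, some draw satisfies (1) for a maximizing $h$. That draw has $Q(A_g)-P(A_g)>3\gamma$. By Hoeffding's inequality, its empirical gap exceeds $2\gamma$ with probability at least $1-\alpha$.

If $\mathrm{TV}(P,Q)\le\gamma$, every true gap is at most $\gamma$. The probability of a flag is then at most $Ke^{-2m\gamma^2}\le\alpha$. ∎

**Proof of Proposition 3.** Set $R=\lceil2L/\gamma^2\rceil+1$ and $K=\lceil\gamma^{-c}\ln(R/\alpha)\rceil$. Start with the uniform distribution $\widetilde P$, and repeat the following for at most $R$ rounds.

1. Draw $K$ predictors from the sampler for $\widetilde P$.
2. From fresh data, estimate the $P$-mass of every $A_h$ with $h\in\mathcal H$, and of each draw's sets $A_g$ and $\{g\ne h_0\}$.
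3. If all estimates are within $2\gamma$ of their $\widetilde P$-masses, return the draws. Otherwise choose a violating set $T$, multiply $\widetilde P$ by $e^{\pm\gamma\mathbf 1_T}$ in the direction of the estimate, and normalize.

By Lemma 9 and uniform convergence, $O(\gamma^{-2}\ln(KR/\alpha))$ samples per round make all estimates in all rounds $\gamma$-accurate, with probability at least $1-\alpha$. This gives the stated sample size.

On this event, each update has the correct direction and $|P(T)-\widetilde P(T)|>\gamma$. By Hoeffding's lemma, it decreases $\mathrm{KL}(P\|\widetilde P)$ by at least $\gamma^2-\gamma^2/8$. The initial divergence is at most $L$, so the procedure returns within $R$ rounds. At that point all tested sets have $P$- and $\widetilde P$-masses within $3\gamma$.

For fixed $h$ and $Q$, with probability at least $1-\alpha$, every round contains a draw satisfying (1) for $\widetilde P$. In the last round, that draw satisfies

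$$P(A_g)\le\widetilde P(A_g)+3\gamma\le\widetilde P(A_h)+4\gamma\le P(A_h)+7\gamma.$$

Every returned draw also has $P(g\ne h_0)\le4\gamma$. ∎

### A.5 Examples

**Proof of Proposition 5.**

*Part 1.* We use the strong Erdős–Hajnal theorem [18]. For a relation definable in an o-minimal expansion of the real field, there is $\kappa>0$ with the following property. Any two finite sets contain subsets, each of relative size at least $\kappa$, whose product is contained in or disjoint from the relation.

The real exponential field is o-minimal [19]. So the theorem applies to the relation $h_\theta(x)\ne h_{\theta'}(x)$ between $(\theta,\theta')$ and $x$. It extends to weighted sets, by repeating points along a dummy coordinate and approximating the weights by rationals.

Consider a hidden $(\epsilon,\lambda)$-expander with $\epsilon<\kappa$. We obtain $S$ and $T$ with $\pi(S),P(T)\ge\kappa$. Sparsity rules out $S\times T$ consisting of disagreements. Hence $\nu(S\times T)=0$, and $\lambda\ge\kappa^2$.

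*Part 2.* Use labels $\pm1$. Choose a polynomial $p(t)=\sum_jp_jt^j$ within $1/4$ of $\mathbf 1\{t<0\}$ on $\kappa\le|t|\le1$. In a hidden $(1/4,\lambda)$-expander, the function $p(f(x)\langle w_u,\Phi(x)\rangle)$ has mean at least $3/4$ under $\nu$ and at most $1/2$ under $\pi\times P$. Each monomial is an inner product of tensor powers, so (3) gives $1/4\le8\lambda\sum_j|p_j|$.

*Part 3.* Two points determine a line, so no three points are shattered. Let $P$ be uniform on $\mathbb F_p^2$, and let $Q_u$ be uniform on a random non-vertical line. The heights of this line in different columns are uniform and pairwise independent. Hence $Q_u(T)$ has mean $P(T)$ and variance at most $1/(4p)$. By (2), this is a hidden $(1/p,1/(2\sqrt p))$-expander.

*Part 4.* Give $t\in\{1,\dots,N\}$ the features $(1,t,\dots,t^{2k})$. Let $P$ be uniform and $f\equiv0$. For each $k$-subset $S$, the linear head

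$$\mathbf 1\Big\{\prod_{s\in S}(t-s)^2<1/2\Big\}$$

has disagreement set $S$. Let these heads form $\mathcal H_p$, with $N\ge k/\gamma$. Every draw in (b) then has $P(A_g)\le2\gamma$.

For a uniformly random $S$, a fixed such set contains at least half of $S$ with probability at most $2^k(2\gamma)^{k/2}$. Taking $Q$ uniform on $S$ yields $\gamma^c\le(8\gamma)^{k/2}$. Now let $\gamma\to0$. ∎

### A.6 The price of tolerance

**Proof of Theorem 6(1).** Put $R=\sqrt{d-1}/(20\tau)$. We may assume $R\ge8$, since otherwise the claim holds by choosing $c$ small. Let $s_1=2/R$ and $k=\lfloor R/1000\rfloor$.

*Matching moments.* Let $p$ be a polynomial of degree at most $k$, bounded by one on $[-1/2,1/2]$. Bernstein's inequality gives $|p'|\le3k$ on $[-1/4,1/4]$. Therefore $|p(s_1)-p(0)|\le0.006$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[-1/2,1/2]$, of total variation at most $0.006$, such that

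$$\int p\,d\zeta=p(s_1)-p(0)$$

for every polynomial of degree at most $k$. In particular, $\zeta$ has total mass zero. Normalize $\delta_0+\zeta^+$ and $\delta_{s_1}+\zeta^-$ to probability measures $\omega_0$ and $\omega_1$. Their first $k$ moments agree, and

$$\omega_0(\{0\})\ge0.997,\qquad\omega_1(\{s_1\})\ge0.997.$$

*The shifts.* For a unit vector $e$, let $Q_{i,e}$ be the law of

$$z=R\big(se+\sqrt{1-s^2}\,u\big),$$

where $s\sim\omega_i$ and $u$ is a uniform unit vector orthogonal to $e$. These values of $z$ are realized by the inputs $x=(1,-z/\tan(\pi\epsilon))$.

The head $v=e$ shows that $Q_{1,e}$ is harmful. For $\|v\|\le\tau$, Chebyshev's inequality gives

$$Q_{0,e}(\langle v,z\rangle>1)\le0.003+\frac{R^2\tau^2}{d-1}<0.01.$$

So $Q_{0,e}$ is benign.

*Indistinguishability.* By the Funk–Hecke formula, averaging over $u$ at fixed $s$ multiplies spherical harmonics of degree $j$ by the Gegenbauer polynomial

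$$C_j(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,Y\big)^j.$$

Here $Y$ is one coordinate of a uniform point on $S^{d-2}$. The polynomial $C_j$ has degree $j$, so $\int C_j\,d(\omega_1-\omega_0)=0$ for $j\le k$. For $j>k$ and $|s|\le1/2$,

$$|C_j(s)|\le2^{-j/2}+\Pr(|Y|>1/2)\le2^{-k/2}+2e^{-(d-1)/8}.$$

Apply Parseval's identity to each coordinate of a query $\phi$ restricted to the sphere of radius $R$. For uniform $e$, this gives

$$\mathbb E_e\|Q_{1,e}\phi-Q_{0,e}\phi\|^2\le\Lambda^2,\qquad\Lambda=2\big(2^{-k/2}+2e^{-(d-1)/8}\big).$$

The queries are independent of $e$. Except with probability $q\Lambda^2/\eta^2$, all exact answers for $Q_{0,e}$ are therefore valid for $Q_{1,e}$. Correctness forces $q\Lambda^2/\eta^2\ge1/3$, which proves the claim. ∎

**Proof of Theorem 6(2) and (3).** Now put $R=2\sqrt d/\tau$ and $\mathcal B=\{\|z\|\le R\}$.

By the Paley–Zygmund inequality, a uniform unit vector has first coordinate at least $1/(2\sqrt d)$ with probability at least $3/32$. So a uniform head of norm $\tau$ contradicts $f$ on any $z\notin\mathcal B$ with at least that probability. A benign $Q$ must therefore have $Q(\mathcal B^c)<0.11$.

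Both monitors query this mass with $\eta\le0.01$, and flag if the answer exceeds $0.13$. This never flags a benign $Q$. If a harmful $Q$ passes, some $\|v\|\le1$ contradicts $f$ on mass at least $0.76$ inside $\mathcal B$.

*Part 2.* By Jackson's theorem, some polynomial $p$ of degree $n=O(R+1)$ is within $0.05$ of $\min\{1,\max\{0,2t-1\}\}$ on $[-R,R]$. The quantity

$$\sup_{\|v\|\le1}\mathbb E_Q\big[p(\langle v,z\rangle)\mathbf 1_{\mathcal B}\big]$$

is at least $0.71$ for the remaining harmful shifts, and at most $0.06$ for benign ones.

The polynomial $p(Rt)$ is bounded on $[-1,1]$, so its coefficients have absolute sum $e^{O(n)}$. Consequently the single query

$$\phi(z)=(n+1)^{-1/2}\big((z/R)^{\otimes j}\big)_{j=0}^n\,\mathbf 1_{\mathcal B}$$

determines the supremum within $0.1$ at precision $e^{-O(R+1)}$.

*Part 3.* On $\{M\succeq0:\operatorname{tr}M\le1\}$, consider the concave function

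$$W(M)=\mathbb E_Q\big[\min\{1,z^\top Mz\}\,\mathbf 1_{\mathcal B}\big].$$

For the remaining harmful shifts, $M=vv^\top$ gives $\max W\ge0.76$.

We claim that benign shifts have $\max W<1/2$. If $W(M)\ge1/2$, then $Q(z^\top Mz\ge1/4)\ge1/3$. A head $v\sim N(0,16M)$ contradicts $f$ at each such point with probability greater than $0.3$. Also, $\Pr(\|v\|>20)\le0.04$. Some head of norm at most $20$ therefore has disagreement above $0.06$, so $Q$ is not benign.

A supergradient of $W$ is

$$\mathbb E_Q\big[zz^\top\mathbf 1\{z\in\mathcal B,\ z^\top Mz<1\}\big],$$

which is $R^2$ times the mean of a valid query in Frobenius norm. The feasible set has diameter at most $2$. After $N$ steps of projected supergradient ascent, the average iterate is within $O(R^2/\sqrt N+R^2\eta)$ of the maximum.

Taking $N=O(R^4+1)$ and $\eta=\Omega(1/(R^2+1))$ makes this error at most $0.05$. One last query evaluates $W$ at the average iterate, and the monitor flags if the answer exceeds $0.6$. Since $R^2\le d/100$, the stated bounds follow. ∎
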